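# Approximate controllability of two-dimensional free-slip flows with one-sided affine control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-dimensional Navier–Stokes and Euler equations are considered in a smooth bounded domain with free-slip walls. The control is a body force $u$ acting in an arbitrarily small subdomain and subject to $Cu\le\psi$ pointwise, where $\psi\ge0$ and $Ce<0$ for some vector $e$. The force may thus be confined to an arbitrarily narrow cone. Global approximate controllability in $L^2$ is proved in arbitrarily short time and for every viscosity, with smooth initial states in the inviscid case. In a disc or an annulus, some strictly admissible force must point along a line through the centre, and for the Euler equations this condition is necessary. The phenomenon is nonlinear: for pointed cones and interior control regions, the Stokes equations are not approximately controllable in short time. The proof constructs an Euler flow which starts and ends exactly at rest, although all the impulses driving it lie in the cone.

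**Keywords:** affine control constraints, Navier–Stokes equations, Euler equations, controllability, return method, point vortices.

## 1. Introduction

Actuators in flow control often push in a limited range of directions and cannot be reversed. Such restrictions are described by pointwise affine constraints $Cu\le\psi$. De Los Reyes and Kunisch (2009) developed optimality conditions for them and, for surjective $C$, semi-smooth Newton methods. Their computations for the stationary Stokes equations examine two limits: the control cost tends to zero, and the cone of admissible directions closes. Behind both lies the question of what is lost by imposing the constraint. We study it for time-dependent flows: which states can be approached if the force may be large, but may point in almost one direction only?

For linear systems, one-sided constraints are a real obstruction. They lead to spectral conditions, Brammer (1972), to positive minimal times, Lohéac, Trélat and Zuazua (2017), and to restricted reachable sets, which Pouchol, Trélat and Zhang (2024) characterize by duality.

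Without inequality constraints, global controllability of fluids is well understood. We refer to Coron (1996a, 1996b) and Coron, Marbach and Sueur (2020) for perfect fluids and slip walls, and to Agrachev and Sarychev (2005) for low-mode forcing. Coron and Lissy (2014) obtained local null controllability with one force component. Very recently, global results have been obtained for no-slip walls and for a scalar force along a prescribed direction, see arXiv:2612.21185, arXiv:2612.24492 and Huang et al. (2027). In all these works the control may take both signs. We are not aware of a global controllability result for an incompressible fluid with a localized force in a pointed cone.

We prove such a result in two dimensions, with free-slip walls, for every cone with nonempty interior and every control region. The only exceptions occur in discs and annuli, where an admissible force may be unable to exert torques of both signs. Outside these cases, the optimal value of the terminal tracking problem tends to zero with the control cost, however small the angle of the cone. For the Stokes equations this is false in general.

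Coron's return method requires a nontrivial controlled Euler flow from rest to rest. For a force in a pointed cone there is none on a torus, since one component of the momentum can only increase. In a bounded domain the momentum must be passed to the wall, which the control region need not touch. Our construction has two parts. First, a tight vortex pair is sent many times around a circle, where it deposits and collects weak vortices. This shows that, for concentrated vorticity, the pointwise constraint restricts only the net force and the net torque. Second, the vortices are arranged so that the wall pressure reverses these three quantities.

Several ideas are borrowed. The passage from point vortices to smooth flows is due to Marchioro and Pulvirenti (1993). Concentrating the boundary pressure to produce a prescribed force and torque, with the disc as an exception, appears in Glass, Kolumbán and Sueur (2020). Fast dipoles serve as carriers of momentum in the convex integration scheme of Bruè, Colombo and Kumar (2024). Point vortex systems have been controlled, by other means and without sign constraints, by Dorsz and Glass (2022) and Ammari, Hmidi and Yang (2026).

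The paper is organized as follows. Section 2 contains the main theorem and the obstructions. In Section 3 the search for a flow from rest to rest is reduced to a problem for point vortices, which is solved in Section 4. Controllability is proved in Section 5. A localization estimate is deferred to the Appendix.

## 2. Control problem

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary and outer normal $n$, and let $\hat\Omega\subset\Omega$ be nonempty, open and connected. For $\nu\ge0$ we consider

$$
\begin{cases}
\partial_ty-\nu\Delta y+(y\cdot\nabla)y+\nabla p=u,\quad \operatorname{div}y=0&\text{in }\Omega,\\
y\cdot n=0,\quad \nu\operatorname{curl}y=0&\text{on }\partial\Omega,\\
y(0)=y_0,
\end{cases}\tag{1}
$$

where $u$ vanishes outside $\hat\Omega$ and

$$Cu\le\psi\quad\text{a.e. in }(0,T)\times\hat\Omega.\tag{2}$$

Here $C\in\mathbb R^{l\times2}$, $\psi\in L^2(\hat\Omega,\mathbb R^l)$ and $\psi\ge0$. Vector inequalities are understood componentwise. We write $x^\perp=(-x_2,x_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$ and $\operatorname{curl}y=\partial_1y_2-\partial_2y_1$.

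Let $H$ be the space of divergence-free $L^2$ fields with $y\cdot n=0$, with norm $\|\cdot\|$, and let $\Pi$ be the orthogonal projection onto $H$. The state space is $Y=H$ if $\nu>0$ and $Y=H\cap C^\infty(\overline\Omega)$ if $\nu=0$.

A *step control* is piecewise constant in time, takes values in $C_c^\infty(\hat\Omega,\mathbb R^2)$ and satisfies $Cu\le0$, hence also (2). For such controls and $y_0\in Y$, system (1) has a unique global solution with values in $Y$. It is a Leray solution if $\nu>0$ and a classical one if $\nu=0$, see Kelliher (2006) and Kato (1967).

**ASSUMPTION 1** *There exists $e\in\mathbb R^2$ with $Ce<0$.*

**ASSUMPTION 2** *If $\Omega$ is a disc or a concentric annulus with centre $x_0$, then $e$ can be chosen so that the line $x_0+\mathbb Re$ meets $\hat\Omega$.*

Assumption 2 is void for all other domains. For discs and annuli we take $x_0=0$.

**EXAMPLE 1** Every surjective $C$ satisfies Assumption 1. For the matrix $C=\begin{pmatrix}-1&0\\1&\gamma\end{pmatrix}$, $\gamma>0$, used by De Los Reyes and Kunisch (2009), the cone $\{Cv\le0\}$ has opening angle $\arctan\gamma$.

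**THEOREM 1** *Let $\nu\ge0$ and let Assumptions 1 and 2 hold. For all $T>0$, $\varepsilon>0$, $y_0\in Y$ and $y_1\in H$ there exists a step control such that the solution of (1) satisfies $\|y(T)-y_1\|<\varepsilon$.*

The proof is completed in Section 5. Let $P$ denote the orthogonal projection onto $\ker C$.

**COROLLARY 1** *Under the hypotheses of Theorem 1, with $\nu>0$, the infimum of*

$$\frac12\|y(T)-y_1\|^2+\frac\alpha2\int_0^T\!\!\int_{\hat\Omega}\big(|Cu|^2+|Pu|^2\big)$$

*subject to (1) and (2) tends to zero as $\alpha\to0^+$.*

*Proof.* Insert the control of Theorem 1, let $\alpha\to0$ and then $\varepsilon\to0$. ■

The next result shows the roles of the nonlinearity and of Assumption 2.

**PROPOSITION 1** *Let Assumption 1 hold and fix $y_0$. The states reachable at time $T$ under (2) lie in a closed half-space of $H$ in each of the following cases:*

*a) the term $(y\cdot\nabla)y$ is omitted, $\nu>0$, $\ker C=\{0\}$, $\hat\Omega\Subset\Omega$ and $T$ is sufficiently small;*

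*b) $\nu=0$, solutions are classical, Assumption 2 fails and $T$ is arbitrary.*

*Proof.* a) Let $\mathbf 1=(1,\dots,1)^T$ and $b=-C^T\mathbf 1$. Then $b\cdot e>0$, so $b\neq0$. Since $C^T$ is surjective, each $v$ close to $b$ has the form $-C^T\theta$ with $0\le\theta\le2\cdot\mathbf 1$. For such $v$, (2) gives $v\cdot u\ge-2\,\mathbf 1\cdot\psi$.

By cutting off a linear stream function, choose $\varphi_0\in H\cap C_c^\infty(\Omega)$ equal to $b$ on $\hat\Omega$. The unforced Stokes solution $\varphi(t)$ starting at $\varphi_0$ tends to $\varphi_0$ in $H^2$, hence uniformly, as $t\to0$. For small $T$ we obtain

$$(y(T),\varphi_0)=(y_0,\varphi(T))+\int_0^T(u(t),\varphi(T-t))\,dt\ge(y_0,\varphi(T))-cT\|\psi\|_{L^1}.$$

b) The function $v\cdot x^\perp$ has no zero on the connected set $\{Cv<0\}\times\hat\Omega$. Suppose it is positive, the other case being symmetric. Then it is nonnegative whenever $Cv\le0$. By the error bound of Hoffman (1952), $Cv\le\psi$ implies that $v$ is within distance $c|\psi|$ of the cone $\{Cv\le0\}$. Since $x^\perp\in H$, the balance of angular momentum yields

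$$\frac d{dt}(y,x^\perp)=(u,x^\perp)\ge-c\|\psi\|_{L^1}.\qquad ■$$

From now on Assumptions 1 and 2 are in force.

## 3. Pulsed flows and point vortices

The space $X=\Pi C_c^\infty(\Omega,\mathbb R^2)$ is dense in $H$. Its elements are smooth and have compactly supported vorticity, so they satisfy both boundary conditions in (1). Each $y\in X$ is determined by $\zeta=\operatorname{curl}y$ through

$$y(x)=\int_\Omega\big(k(x-\xi)+r(x,\xi)\big)\zeta(\xi)\,d\xi,\qquad k(x)=\frac{x^\perp}{2\pi|x|^2},\tag{3}$$

where $r(\cdot,\xi)$ is the gradient of a harmonic function with normal derivative $-k(\cdot-\xi)\cdot n$. Indeed, if $y=\Pi m$, then the right-hand side belongs to $H$ and differs from $m$ by a gradient. The kernel $r$ is smooth on $\overline\Omega\times\Omega$ and harmonic in $\xi$.

For a smooth field $y(t)\in H$ we set

$$\mathcal D_ym:=\partial_tm+(y\cdot\nabla)m+(\nabla y)^Tm=\partial_tm+(\operatorname{curl}m)\,y^\perp+\nabla(y\cdot m).\tag{4}$$

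An equation $\mathcal D_ym=g$ is a linear ordinary differential equation along each trajectory of $y$. If $\mathcal D_ym=0$, then $w=\Pi m$ solves

$$\partial_tw+\Pi\big((\operatorname{curl}w)\,y^\perp\big)=0.\tag{5}$$

By (4), smooth solutions of (5) satisfy $\big|\frac d{dt}\|w\|\big|\le\|\nabla y\|_\infty\|w\|$, and so they are unique. An unforced Euler flow $y$ solves (5) with $w=y$. Consequently, the Euler evolution preserves $X$.

**DEFINITION 1** *A pulse is a field $f\in C_c^\infty(\hat\Omega,\mathbb R^2)$ with $Cf\le-\theta|f|\mathbf 1$ for some constant $\theta>0$. A pulsed flow starts at rest and solves the unforced Euler equations, except for finitely many jumps $y\mapsto y+\Pi f_i$, where the $f_i$ are pulses, not all zero.*

Our first aim is a pulsed flow which ends at rest. Fix an open disc $D\Subset\hat\Omega$, with centre on the line of Assumption 2 if $\Omega$ is a disc or an annulus. We introduce the open convex cone

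$$Q=\{v^\perp: Cv<0\}.$$

A *configuration* is a measure $\mu=\sum_j\gamma_j\delta_{a_j}$ with finitely many distinct points $a_j\in D$, strengths $\gamma_j\ne0$ and $\sum_j\gamma_j=0$. The zero measure is included. An *$\varepsilon$-realization* of $\mu$ is a function $\sum_j\gamma_j\rho_j$, where $\rho_j$ is a smooth probability density supported in $B(a_j,\varepsilon)$.

**DEFINITION 2** *A configuration is attainable if, for every $\varepsilon>0$, one of its $\varepsilon$-realizations is the final vorticity of a pulsed flow. A push is a configuration $q(\delta_b-\delta_a)$ with $q>0$ and $b-a\in Q$.*

The only realization of the zero measure is the zero function. By (3), our aim is therefore to show that $0$ is attainable.

Pushes move positive vorticity in the directions of $Q$ and negative vorticity in those of $-Q$. Between pushes we use the point vortex system

$$\dot a_j=\sum_{i\ne j}\gamma_ik(a_j-a_i)+\sum_i\gamma_ir(a_j,a_i).\tag{6}$$

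Its solution starting at $\mu$ is denoted by $\mu_t$, and is considered only while the vortices are distinct and lie in $D$.

**LEMMA 1**

*a) Every push is attainable, and so is the sum of an attainable configuration and a push.*

*b) If attainable configurations have the same strengths and their positions converge to distinct points of $D$, then the limit is attainable.*

*c) If $\mu$ is attainable, then so is $\mu_t$ for $t>0$.*

*Proof.* a) Let $\rho_a,\rho_b$ be smooth probability densities supported in $B(a,\varepsilon)$ and $B(b,\varepsilon)$, with $\varepsilon$ small. Define a vector field $g$ by

$$\int\phi\,g=q\int_0^1\!\!\iint\phi\big((1-s)x+s\xi\big)(\xi-x)\rho_a(x)\rho_b(\xi)\,dx\,d\xi\,ds$$

for scalar test functions $\phi$. For each $s$, the inner expression is given by convolutions of dilates with factors $1-s$ and $s$, one of which is at least $1/2$. Hence $g\in C_c^\infty(D,\mathbb R^2)$. Moreover, $-\operatorname{div}g=q(\rho_b-\rho_a)$, and $g$ takes values in the closed cone generated by $\overline B(b-a,2\varepsilon)\subset Q$. Thus $f=-g^\perp$ is a nonzero pulse with

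$$\operatorname{curl}f=q(\rho_b-\rho_a).\tag{7}$$

This proves that pushes are attainable. Given a realization of $\mu$, let $\rho_a$ be the density attached to $a$ if $a$ is an atom of $\mu$, and arbitrary otherwise. Choose $\rho_b$ likewise. Adding (7) gives a realization of $\mu+q(\delta_b-\delta_a)$.

b) This is immediate from Definition 2.

c) Fix $v\in Q$ and put $a_j^\theta=a_j+\theta\operatorname{sign}(\gamma_j)v$, with $\theta>0$ small. Starting from a sufficiently fine realization of $\mu$, the pulses (7) replace its densities by $\varepsilon^{-2}\rho((x-a_j^\theta)/\varepsilon)$, where $\rho$ is a fixed mollifier and $\varepsilon$ is arbitrarily small. By Lemma 9 in the Appendix, the solution of (6) starting at $(a_j^\theta)$ is attainable at time $t$. Let $\theta\to0$ and use b). ■

Clusters of vortices can be merged, provided that their total strength is not zero.

**LEMMA 2** *Let $\mu=\sum_j\gamma_j\delta_{a_j}$ be a configuration and let $\varepsilon_N\to0$. Suppose that $\mu_N$ are attainable, have bounded total variation, are supported in $\bigcup_jB(a_j,\varepsilon_N)$ and satisfy $\mu_N(B(a_j,\varepsilon_N))=\gamma_j$. Then $\mu$ is attainable.*

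*Proof.* Choose $v$ with $\overline B(v,1)\subset Q$. By pushes, collect the positive vortices near $a_j$ at $a_j+\varepsilon_Nv$ and the negative ones at $a_j-\varepsilon_Nv$. Near $a_j$ there is now a single vortex, or a pair at points $a^\pm$ with bounded strengths $\gamma^+>0>\gamma^-$ and $\gamma^++\gamma^-=\gamma_j\neq0$.

Let the system evolve by (6). As long as the clusters remain in fixed small neighbourhoods of the $a_j$, the single vortices and the centres $(\gamma^+a^++\gamma^-a^-)/\gamma_j$ have bounded speed. The separation $z=a^+-a^-$ satisfies

$$\dot z=\gamma_jk(z)+O(|z|).$$

For times $O(\varepsilon_N^2)$, therefore, $|z|$ stays comparable to $\varepsilon_N$ and each cluster stays within $O(\varepsilon_N)$ of its point $a_j$. The argument of $z$ changes at the rate $\gamma_j/(2\pi|z|^2)+O(1)$, so within such a time $z$ points in the direction $-v$. At that moment the push $\gamma^+(\delta_{a^-}-\delta_{a^+})$ merges the pair. Once all pairs are merged, Lemma 1 b) applies as $N\to\infty$. ■

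## 4. Return to rest

We call a configuration $\sigma$ an *increment* if $\mu+\sigma$ is attainable whenever $\mu$ is. Pushes are increments, and so are sums of increments. The following lemma is the main step of the construction.

**LEMMA 3** *Let $\sigma$ be a configuration supported on a circle $\Sigma\subset D$, with $\int x\,d\sigma\in Q$. Then $\sigma$ is an increment.*

*Proof.* In this proof the origin is the centre of $\Sigma$, and $R$ is its radius. Let $v$ be the unit vector in the direction of $\int x\,d\sigma$, and put $a=-Rv$, $b=Rv$ and $S=\operatorname{supp}\sigma\cup\{a,b\}$. Fix an attainable $\mu$.

*Step 1: (we may assume that $\mu+\sigma$ has nonzero mass at every point of $S$).* Each point of $\Sigma$ is an endpoint of infinitely many chords parallel to vectors of $Q$. For each point of $S$, choose a push between the endpoints of such a chord, the other endpoints being distinct and outside $S$. The cone $Q$ contains directions on both sides of $v$. By adding, if necessary, one more push on $\Sigma$ with new endpoints, we obtain a sum of pushes $\kappa$ with $S\subset\operatorname{supp}\kappa$ and $\int x\,d\kappa$ parallel to $v$.

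For small $\eta>0$, the configuration $\sigma-\eta\kappa$ gives the same $v,a,b$, and $\mu+\sigma-\eta\kappa$ has nonzero mass at every point of $\operatorname{supp}\kappa$. If the latter is attainable, then so is $\mu+\sigma$. This justifies the assumption.

We now write

$$\sigma=q_0(\delta_b-\delta_a)+\sum_j\beta_j\delta_{\xi_j},\qquad 2Rq_0=\Big|\int x\,d\sigma\Big|,$$

with distinct $\xi_j\in S$ and $\beta_j\neq0$. Since $|\xi_j|=R$,

$$\sum_j\beta_j\,(1,\xi_j,|\xi_j|^2)=0.\tag{8}$$

*Step 2: (an auxiliary motion).* For $q>0$, $x\in\mathbb R^2$ and $d\in\mathbb R^2\setminus\{0\}$, consider

$$\partial_sx=-\frac{d^\perp}{|d|^2},\qquad\partial_sd=\frac{q\,d^\perp}{|d|^2},\qquad \partial_sq=0.\tag{9}$$

This system conserves $|d|$ and

$$V=(V_0,V_1,V_2)=\big(q,\ qx+d,\ q|x|^2+2x\cdot d\big).$$

The point $x$ travels counterclockwise on the circle

$$\Sigma(V)=\{\xi:V_0|\xi|^2-2V_1\cdot\xi+V_2=0\}.$$

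To *deposit* a strength $\beta$ means to replace $q$ by $q-\beta$ while keeping $x$ and $d$. This changes $V$ by $-\beta(1,x,|x|^2)$.

Start at $(q,x,d)=(q_0,a,q_0Rv)$. Then $V=V^*=(q_0,0,-q_0R^2)$ and $\Sigma(V^*)=\Sigma$. For $V$ near $V^*$, the circle $\Sigma(V)$ surrounds the origin and meets the ray through $\xi_j$ at one point, within $c|V-V^*|$ of $\xi_j$.

During $N$ revolutions, deposit $\beta_j/N$ whenever $x$ arrives at this ray. Let $E_i$ be the value of $|V-V^*|$ after $i$ revolutions. During the next revolution we have $|V-V^*|\le E_i+c/N$, and (8) implies

$$E_{i+1}\le E_i+\frac cN\Big(E_i+\frac cN\Big),\qquad E_0=0.$$

By induction, for large $N$ the motion is well defined and $|V-V^*|=O(1/N)$ throughout.

After $N$ revolutions we have $q=q_0$ again. Continue without deposits up to the ray through $b$. There,

$$x=b+O(1/N),\qquad d=V_1-qx=-q_0Rv+O(1/N)\in-Q.\tag{10}$$

We add a deposit $-q_0$ at the start and a deposit $q_0$ at the end, so that the motion begins and ends with $q=0$.

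*Step 3: (realization by a vortex pair).* Fix a large $N$. The path $\Gamma$ of $x$ is a finite union of circular arcs in $D$. For each deposit, of strength $\beta$ at a point $x$, choose a site $\tilde x\in D$ with

$$|\tilde x-x|<1/N,\qquad\operatorname{sign}(\beta)(\tilde x-x)\in Q.$$

Also move each vortex of $\mu$ by a push of length less than $1/N$. Since $Q$ is open, we can arrange that all sites and all displaced vortices are distinct and lie off $\Gamma$.

For large $\gamma$, associate with $(q,x,d)$ the vortex pair

$$(\gamma+q)\delta_x-\gamma\delta_{x-d/\gamma}.$$

For $(q,x,d)=(0,a,q_0Rv)$ this is a push, which we apply. A deposit is carried out by adding $\beta(\delta_{\tilde x}-\delta_x)$. This is a push, and it remains one if $x$ is slightly perturbed. Between deposits, (6) gives

$$\dot x=-\gamma^2k(d)+F(x),\qquad\dot d=q\gamma^2k(d)+\gamma\big(F(x)-F(x-d/\gamma)\big),$$

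where $F$ consists of the fields $k$ of the other vortices and the fields $r$ of all vortices.

Suppose that $x$ is near $\Gamma$, that $|d|$ is near $q_0R$, and that the other vortices are near their chosen positions. The terms of strength $\pm\gamma$ then enter $F$, and the velocities of the other vortices, only as difference quotients of smooth kernels. Hence these velocities, and the $C^1$ norm of $F$ near $\Gamma$, are bounded uniformly in $\gamma$. In the time $s=\gamma^2t/(2\pi)$, the pair satisfies (9) up to $O(\gamma^{-2})$, and the other vortices have speed $O(\gamma^{-2})$.

Make the deposits at the same times $s$ as in Step 2. Their number and the length of the $s$-interval do not depend on $\gamma$. By Gronwall's inequality, the pair follows the motion of Step 2 up to $O(\gamma^{-2})$, and the suppositions above hold throughout for large $\gamma$. At the end we have $q=0$ and, by (10), $-d\in Q$. The push $\gamma(\delta_{x-d/\gamma}-\delta_x)$ then removes the pair.

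*Step 4: (conclusion).* For each large $N$ we have obtained an attainable configuration $\mu_N$, of total variation at most $|\mu|(D)+2q_0+\sum_j|\beta_j|$. It is supported within $O(1/N)$ of $\operatorname{supp}\mu\cup S$, which equals $\operatorname{supp}(\mu+\sigma)$ by Step 1. Its mass near each point of this set is exactly that of $\mu+\sigma$. Lemma 2 completes the proof. ■

Next we define

$$M(\sigma)=\Big(\int x\,d\sigma,\int|x|^2d\sigma\Big),\qquad\mathcal K=\{(v,2v\cdot\xi):v\in Q,\ \xi\in D\}\subset\mathbb R^3.$$

The set $\mathcal K$ is an open cone, since $0\notin Q$. It consists precisely of the moments $M(\kappa)$ of pushes $\kappa$.

**LEMMA 4** *Every configuration $\sigma$ with $M(\sigma)\in\mathcal K$ is an increment.*

*Proof.* We first claim that every finite set $E\subset D$ is covered by circles $\Sigma_1,\dots,\Sigma_J\subset D$ with the following property: each configuration on their union with $M=0$ is a sum of configurations $\sigma_i$ on $\Sigma_i$ with $M(\sigma_i)=0$.

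Fix $o\in D\setminus E$. Each point of $E$ lies, together with $o$, on a circle in $D$, as is seen by sending $o$ to the centre with a Möbius automorphism of $D$. Call these circles $\Sigma_3,\dots,\Sigma_J$. Let $\Sigma_1,\Sigma_2$ be small circles which surround $o$, leave $E$ outside, and cross at two points, one of which lies on none of $\Sigma_3,\dots,\Sigma_J$. Then each $\Sigma_i$ with $i\ge3$ meets $\Sigma_1\cup\Sigma_2$ in at least three points.

If $x$ lies on the circle through three distinct points $\xi_i$ and has barycentric coordinates $\beta_i$ with respect to them, then $\delta_x-\sum_i\beta_i\delta_{\xi_i}$ has zero mass and $M=0$. This is because $|x|^2$ agrees with an affine function on a circle. By subtracting multiples of such measures, we move the given configuration to $\Sigma_1\cup\Sigma_2$, and then to four points: the two crossing points and one more point of each circle. These four points lie on no common circle or line, so their vectors $(1,x,|x|^2)$ are linearly independent. The remainder is therefore zero, which proves the claim.

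Since $\mathcal K$ is an open cone, there are pushes $\kappa_1,\kappa_2,\kappa_3$ whose moments are linearly independent and sum to $M(\sigma)$. Apply the claim to the union of the supports of $\sigma,\kappa_1,\kappa_2,\kappa_3$, and choose a push $\tilde\kappa_i$ on each $\Sigma_i$. For small $\eta>0$,

$$M\Big(\sigma-\eta\sum_i\tilde\kappa_i\Big)=\sum_{j=1}^3c_jM(\kappa_j)\quad\text{with }c_j>0.$$

Hence

$$\sigma=\sum_{j=1}^3c_j\kappa_j+\sum_{i=1}^J(\eta\tilde\kappa_i+\sigma_i),$$

where $\sigma_i$ is supported on $\Sigma_i$ and $M(\sigma_i)=0$. Each term is an increment by Lemma 1 or Lemma 3. ■

It remains to change the moments in the forbidden direction. This is done by the wall.

**LEMMA 5** *There exists a configuration $\mu$ with $M(\mu)=0$ and $\frac d{dt}M(\mu_t)|_{t=0}\in-\mathcal K$.*

*Proof.* On $\partial\Omega$, put $\tau=n^\perp$ and $b=\partial_\tau(x,|x|^2)=(\tau,2x\cdot\tau)$. Let $g_\mu$ be the tangential component on $\partial\Omega$ of the field (3) with $\zeta=\mu$.

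*Step 1: (the force of the wall).* We show that

$$\frac d{dt}M(\mu_t)\Big|_{t=0}=\frac12\int_{\partial\Omega}g_\mu^2\,b.\tag{11}$$

For $\phi\in\{x_1,x_2,|x|^2\}$ we have $(\nabla\phi(x)-\nabla\phi(\xi))\cdot k(x-\xi)=0$. Thus (6) gives

$$\frac d{dt}\int\phi\,d\mu_t\Big|_{t=0}=\iint\nabla\phi(x)\cdot r(x,\xi)\,d\mu(x)\,d\mu(\xi).$$

Replace $\mu$ by a realization $\zeta$, with velocity $y$ given by (3). By the same cancellation, the double integral equals $\int\zeta\,y\cdot\nabla\phi=\int\zeta\,y^\perp\cdot\nabla^\perp\phi$. Now

$$\zeta y^\perp=(y\cdot\nabla)y-\tfrac12\nabla|y|^2,$$

and $(y\cdot\nabla)y$ is orthogonal to the rigid motion $\nabla^\perp\phi$. The integral therefore equals $\frac12\int_{\partial\Omega}|y|^2\partial_\tau\phi$. Letting the realization shrink to $\mu$ proves (11).

*Step 2: (the available directions).* Let $W$ be the span of the vectors $b(x)$, $x\in\partial\Omega$. Since $\int_{\partial\Omega}b=0$, a linear functional that is nonnegative on these vectors vanishes on them. Hence the convex cone they generate is all of $W$.

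If $W\ne\mathbb R^3$, then a nontrivial combination of $x_1,x_2,|x|^2$ is constant on every component of $\partial\Omega$. So $\Omega$ is a disc or a concentric annulus, and $W=\mathbb R^2\times\{0\}$. In this case the choice of $D$ gives $(e^\perp,0)\in\mathcal K$. Thus $W$ always meets $-\mathcal K$, and there are distinct points $\xi_i\in\partial\Omega$ and numbers $\beta_i>0$ with

$$\sum_i\beta_ib(\xi_i)\in-\mathcal K.\tag{12}$$

*Step 3: (concentration on the boundary).* Let $Z$ be the closure in $L^2(\partial\Omega)$ of the linear space $\{g_\mu:M(\mu)=0\}$. We claim that $Z$ has finite codimension. If $h\perp Z$, then the function

$$\xi\mapsto\int_{\partial\Omega}h\,\tau\cdot\big(k(\cdot-\xi)+r(\cdot,\xi)\big)$$

is a linear combination of $1,\xi_1,\xi_2,|\xi|^2$ on $D$. Let $G$ be the Dirichlet Green function, with $\Delta_xG=\delta_\xi$. For every $\xi$, the field $k(\cdot-\xi)+r(\cdot,\xi)-\nabla^\perp G(\cdot,\xi)$ belongs to the finite-dimensional space of curl-free fields in $H$. Moreover, $\tau\cdot\nabla^\perp G=\partial_nG$ is the Poisson kernel. It follows that the harmonic extension of $h$, restricted to $D$, lies in a fixed finite-dimensional space. This restriction determines $h$, which proves the claim.

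Consequently, $Z$ contains a function of norm one supported in any given boundary arc. Take such functions $g_i$ on short disjoint arcs around the points in (12), and put $g=\sum_i\sqrt{\beta_i}\,g_i$. Since $\mathcal K$ is open, $\int_{\partial\Omega}g^2b\in-\mathcal K$. The same holds for any $g_\mu$ sufficiently close to $g$, and (11) gives the result. ■

**THEOREM 2** *Under Assumptions 1 and 2 there exists a pulsed flow which ends at rest.*

*Proof.* Take $\mu$ from Lemma 5 and fix a small $t>0$ with $M(\mu_t)\in-\mathcal K$. Move one positive vortex of $\mu$ slightly in a direction of $Q$. The resulting configuration $\tilde\mu$ satisfies

$$M(\tilde\mu)\in\mathcal K,\qquad M(\tilde\mu_t)\in-\mathcal K.$$

Let $\kappa$ be a push so weak that $M(\tilde\mu-\kappa)\in\mathcal K$. Since $\kappa$ is attainable, Lemma 4 shows that $\tilde\mu$ is attainable. By Lemma 1 c), so is $\tilde\mu_t$. Finally, $-\tilde\mu_t$ is an increment by Lemma 4. Hence $0$ is attainable. ■

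## 5. Global controllability

We return to (1) with $\nu\ge0$. For a path $z(t)$ in $X$, set

$$\mathcal N(z)=\partial_tz+\Pi\big((\operatorname{curl}z)z^\perp-\nu\nabla^\perp\operatorname{curl}z\big).$$

This is the projection onto $H$ of the left-hand side of (1).

**LEMMA 6** *Let $y$ solve (1) with a step control $u$, and let $z$ be a continuous, piecewise smooth path in $X$. Then*

$$\|y(t)-z(t)\|\le\Big(\|y(0)-z(0)\|+\int_0^t\|\mathcal N(z)-\Pi u\|\Big)\exp\int_0^t\|\nabla z\|_\infty.$$

*Proof.* Since $z$ satisfies the boundary conditions, testing the difference of the equations with $y-z$ gives

$$\tfrac12\tfrac d{dt}\|y-z\|^2+\nu\|\operatorname{curl}(y-z)\|^2\le\|\nabla z\|_\infty\|y-z\|^2+\|\mathcal N(z)-\Pi u\|\,\|y-z\|.$$

Apply Gronwall's inequality. ■

We shall use paths $z(t)=\lambda\bar y(\lambda t)+w(\lambda t)$ with $\lambda$ large. With $s=\lambda t$ and $\bar\zeta=\operatorname{curl}\bar y$,

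$$
\begin{aligned}
\mathcal N(z)={}&\lambda^2\big[\partial_s\bar y+\Pi(\bar\zeta\bar y^\perp)\big]\\
&+\lambda\big[\partial_sw+\Pi\big((\operatorname{curl}w)\bar y^\perp+\bar\zeta w^\perp-\nu\nabla^\perp\bar\zeta\big)\big]+O(1).
\end{aligned}\tag{13}
$$

**DEFINITION 3** *A continuous map $A:H\to H$ is executable if, for every $y_0\in Y$ and $\varepsilon>0$, there are a time $t\in(0,\varepsilon)$ and a step control with $\|y(t)-A(y_0)\|<\varepsilon$. The set of all $h\in H$ for which $y\mapsto y+h$ is executable is denoted by $\mathcal E$.*

Compositions of executable maps are executable. The set $\mathcal E$ is closed, and closed under addition. We shall prove that $\mathcal E=H$. The first step removes the constraint on a small open set.

**LEMMA 7** *There is a nonempty open set $\omega\subset\hat\Omega$ with $\Pi C_c^\infty(\omega,\mathbb R^2)\subset\mathcal E$.*

*Proof.* *Step 1: (the reference flow).* Let $\bar y$ be the flow of Theorem 2. Adding up simultaneous pulses, we may assume that it has nonzero pulses $f_1,\dots,f_J$ at times $0=s_1<\dots<s_J$. Put $\omega=\{f_1\ne0\}$.

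Fix $s_*>s_J$ and extend the flow by $\bar y(s)=-\bar y(2s_*-s)$. The extension is again a pulsed flow ending at rest, and its jump at $s_i'=2s_*-s_i$ is again $\Pi f_i$. Its flow map satisfies $\Phi_{2s_*-s}=\Phi_s$. Its vorticity is $\bar\zeta=\sum_i\zeta_i$, where

$$\zeta_i(s)=\operatorname{sign}(s_*-s)\,(\operatorname{curl}f_i)\circ\Phi_{s_i}\circ\Phi_s^{-1}\quad\text{for }s_i<s<s_i',$$

and $\zeta_i(s)=0$ otherwise.

*Step 2: (the corrector).* Let $w_0=\Pi m^0\in X$, with $m^0\in C_c^\infty(\Omega,\mathbb R^2)$, and let $h\in C_c^\infty(\omega,\mathbb R^2)$. Solve

$$
\begin{cases}
\mathcal D_{\bar y}m_0=0,&m_0(0)=m^0,\\
\mathcal D_{\bar y}m_i=\nu\nabla^\perp\zeta_i-\zeta_iw^\perp\ \text{ on }(s_i,s_i'),&m_i(s_i)=0,\\
w=\Pi\big(m_0+\sum_{i\ge1}1_{(s_i,s_i')}m_i\big).
\end{cases}
$$

This is a linear transport system whose coupling is bounded on every Sobolev space $H^j(\Omega)$. Picard iteration gives a unique solution, smooth in space and piecewise smooth in time. All $m_i$ have compact support, so $w(s)\in X$. By (4), both brackets in (13) vanish between the jumps. By symmetry, $m_0(2s_*)=m^0$.

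Put $g_i=-m_i(s_i')$ for $i\ge2$ and $g_1=h-m_1(s_1')$. If we set $w=w_0+\Pi h$ after time $2s_*$, then the only jumps of $w$ are $\Pi g_i$, at the times $s_i'$. We claim that

$$g_i=0\quad\text{a.e. on }\{f_i=0\}.\tag{14}$$

Indeed, at almost every zero $x$ of $f_i$, the first and second derivatives of $f_i$ vanish too. Along the trajectory starting from such an $x$ at time $s_i$, the source in the equation for $m_i$ is zero. This trajectory returns to $x$ at time $s_i'$, which proves (14).

*Step 3: (the control).* Between the jumps, take $u=0$ and $z=\lambda\bar y+w$, with $s$ advancing at rate $\lambda$. At each jump, insert a time interval of length $\lambda^{-3}$, on which $z$ interpolates affinely between its two values. On the intervals inserted at $s_i$ and at $s_i'$, take respectively

$$u=\lambda^4f_i,\qquad u=\lambda^3\big(\lambda f_i+\chi(\lambda|f_i|^2)\,g_i\big).$$

Here $\chi$ is smooth, with $0\le\chi\le1$, $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Wherever the cutoff is not zero, $\lambda Cf_i\le-\theta\sqrt\lambda\,\mathbf 1$. Hence $u$ is a step control for large $\lambda$.

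The total duration is $t_\lambda=O(1/\lambda)$. By (13), (14) and dominated convergence,

$$\int_0^{t_\lambda}\|\mathcal N(z)-\Pi u\|\le O(1/\lambda)+\sum_i\big\|\big(1-\chi(\lambda|f_i|^2)\big)g_i\big\|\to0.$$

Also, $\int_0^{t_\lambda}\|\nabla z\|_\infty\le\int_0^{2s_*}\|\nabla\bar y\|_\infty+o(1)$. For any $y_0\in Y$, Lemma 6 yields

$$\limsup_{\lambda\to\infty}\|y(t_\lambda)-w_0-\Pi h\|\le c\,\|y_0-w_0\|,$$

where $c$ depends only on $\bar y$. Since $X$ is dense in $H$, we conclude that $\Pi h\in\mathcal E$. ■

We now spread the effect of the control over $\Omega$ by flows that are irrotational outside $\omega$, in the manner of Coron (1996a, 1996b). For $f\in C_c^\infty(\omega,\mathbb R^2)$, let $\Psi_f$ be the time-one flow map of the stationary field $\Pi f$, and let $A_f$ be the time-one solution operator of (5) with $y=\Pi f$. The operator $A_f$ extends boundedly to $H$, with inverse $A_{-f}$. By (4), for every open set $O\subset\Omega$,

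$$A_f\,\Pi C_c^\infty(O,\mathbb R^2)=\Pi C_c^\infty(\Psi_f(O),\mathbb R^2).\tag{15}$$

**LEMMA 8** *Each operator $A_f$ is executable.*

*Proof.* Let $\bar y=\Pi f$, let $w$ solve (5) with $y=\bar y$ and $w(0)=w_0\in X$, and put $z(t)=\lambda\bar y+w(\lambda t)$ for $0\le t\le1/\lambda$. By (13),

$$\mathcal N(z)=\Pi F_\lambda+O(1),\qquad F_\lambda=\lambda^2\bar\zeta\bar y^\perp+\lambda\big(\bar\zeta w^\perp-\nu\nabla^\perp\bar\zeta\big).$$

The field $F_\lambda$ is smooth and supported in $\operatorname{supp}f\subset\omega$.

For fixed $\lambda$, divide $[0,1/\lambda]$ into $N$ equal intervals $[t_{i-1},t_i]$, and on each of them define

$$z_N(t)=z(t)-\int_{t_{i-1}}^t\Pi F_\lambda.$$

As $N\to\infty$, $z_N-z\to0$ in $C^2(\overline\Omega)$, uniformly in time. Choose $N$ so large that, on each interval, $\|\nabla z_N\|_\infty\le\|\nabla z\|_\infty+1$ and $\|\mathcal N(z_N)\|$ is bounded by a constant independent of $\lambda$.

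To pass from $w_0$ to $A_fw_0$ along $z_N$, one needs the jump $\lambda\bar y$ at the start, the jumps $\int_{t_{i-1}}^{t_i}\Pi F_\lambda$, and the jump $-\lambda\bar y$ at the end. All belong to $\mathcal E$ by Lemma 7. Execute each with error and duration less than $1/(N\lambda)$, and use $u=0$ on the $N$ intervals.

The total duration is $O(1/\lambda)$. Applying Lemma 6 on each interval, we find that the final state is within $c\|y_0-w_0\|+O(1/\lambda)$ of $A_fw_0$, where $c$ depends only on $f$ for large $\lambda$. The density of $X$ completes the proof. ■

*Proof* (of **Theorem 1**). If $h\in\mathcal E$, then the map

$$y\mapsto A_f(A_{-f}y+h)=y+A_fh$$

is executable, so $A_fh\in\mathcal E$. Let $\omega^*$ be the union of the images of $\omega$ under the group generated by the maps $\Psi_f$. By Lemma 7, (15) and a partition of unity,

$$\Pi C_c^\infty(\omega^*,\mathbb R^2)\subset\mathcal E.$$

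We show that $\omega^*=\Omega$. Otherwise there is a point $x\in\Omega\cap\partial\omega^*$, and $x\notin\omega^*$ because $\omega^*$ is open. Suppose that $v\cdot\Pi f(x)=0$ for all $f\in C_c^\infty(\omega,\mathbb R^2)$. By (3), the function

$$\xi\mapsto v\cdot\big(k(x-\xi)+r(x,\xi)\big)$$

has zero gradient in $\omega$. It is harmonic in the connected set $\Omega\setminus\{x\}$, hence constant there. Its singularity at $x$ forces $v=0$.

Thus there are $f,g\in C_c^\infty(\omega,\mathbb R^2)$ such that $\Pi f(x)$ and $\Pi g(x)$ are linearly independent. By the inverse function theorem, the points $\Psi_{sf}\Psi_{tg}(x)$, with $s,t\in\mathbb R$, cover a neighbourhood of $x$. One of them lies in the invariant set $\omega^*$, so $x\in\omega^*$, a contradiction.

It follows that $X\subset\mathcal E$, and so $\mathcal E=H$.

It remains to meet the prescribed time $T$. By density we may assume $y_1\in X$. Lemma 6 with $z\equiv y_1$ gives $t_0\in(0,T)$ such that every uncontrolled solution starting within $\varepsilon/2$ of $y_1$ stays at distance less than $\varepsilon$ from $y_1$ for a time $t_0$. Use $u=0$ until time $T-t_0$. Then steer the state to within $\varepsilon/2$ of $y_1$ in a time less than $t_0$, which is possible because $\mathcal E=H$. Use $u=0$ for the remaining time. ■

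**REMARK 1** The proof gives no useful bound on the size of the control. It does not cover no-slip walls, three dimensions, or the limiting case in which $\{Cv\le0\}$ is a single ray. The openness of the cone is what allows two vortices of opposite strengths and different shapes to be cancelled exactly in (7).

## 6. Appendix

The following is a form of the localization theorem of Marchioro and Pulvirenti (1993). We include a proof for the kernel (3), using moment estimates in the style of Iftimie, Sideris and Gamblin (1999).

**LEMMA 9** *Let $(a_j(t))$ solve (6) on $[0,t_1]$, with distinct points in $D$, and let $\rho$ be a smooth probability density supported in the unit disc. Consider the Euler flow in $X$ with initial vorticity $\sum_j\gamma_j\rho_j(0)$, where $\rho_j(0)=\varepsilon^{-2}\rho((\cdot-a_j(0))/\varepsilon)$. Then the supports of the transported densities $\rho_j(t)$ shrink to $a_j(t)$ as $\varepsilon\to0$, uniformly on $[0,t_1]$.*

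*Proof.* Choose $R>0$ such that, for each $t$, the discs $\overline B(a_j(t),2R)$ are disjoint and lie in $D$. We work on the maximal subinterval $[0,t_\varepsilon]$ of $[0,t_1]$ on which $\operatorname{supp}\rho_j\subset\overline B(a_j,R)$ for all $j$.

There, $\rho_j$ is transported by $\gamma_jk*\rho_j+F_j$, where $F_j$ has a Lipschitz constant $L$ on $\overline B(a_j,R)$ independent of $\varepsilon$. Also $\rho_j\le c\varepsilon^{-2}$. By antisymmetry of $k$, the barycentre $b_j$ of $\rho_j$ satisfies $\dot b_j=\int F_j\rho_j$.

Fix $j$, use coordinates centred at $b_j$, and put $I_i=\int|x|^i\rho_j$. We have

$$x\cdot k(x-\xi)=\xi\cdot k(x-\xi),\qquad|x\cdot k(x-\xi)|\le\frac{\min(|x|,|\xi|)}{2\pi|x-\xi|}.\tag{16}$$

The contribution of $F_j-\dot b_j$ to $\dot I_i$ is at most $2iLI_i$. After symmetrization, the self-induced contribution is

$$\frac{i\gamma_j}2\iint\big(|x|^{i-2}-|\xi|^{i-2}\big)\,x\cdot k(x-\xi)\,\rho_j(x)\rho_j(\xi)\,dx\,d\xi.$$

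It vanishes for $i=2$, and by (16) it is at most $c\,I_{i-3}I_1$ for $i\ge3$. Gronwall's inequality gives, successively,

$$I_2\le c\varepsilon^2,\qquad I_1\le c\varepsilon,\qquad I_4\le c\varepsilon^2,\qquad I_7\le c\varepsilon^3.$$

Fix $\eta>0$ and consider a particle of the support with $|x|\ge2\eta$. For the part of $\rho_j$ in $\{|\xi|\le\eta\}$ we use (16). The remaining part has mass at most $I_7\eta^{-7}$, and for it we use $\|k*g\|_\infty\le c\|g\|_{L^1}^{1/2}\|g\|_\infty^{1/2}$. This gives

$$\frac d{dt}|x|\le L(|x|+I_1)+c\,I_1\eta^{-2}+c\big(\varepsilon^{-2}I_7\eta^{-7}\big)^{1/2}\le L|x|+c_\eta\sqrt\varepsilon.$$

Hence the support lies within $(2\eta+o(1))e^{Lt_1}$ of $b_j$. Since $\eta$ is arbitrary, its radius tends to zero.

The bounds on $I_1$ show that the barycentres satisfy (6) up to $O(\varepsilon)$. Thus $b_j-a_j=O(\varepsilon)$. In particular, $t_\varepsilon=t_1$ for small $\varepsilon$, and the lemma follows. ■
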